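\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\ind}[1]{\mathbf{I}\{#1\}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\val}{\mathrm{val}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{TAPAS: Oracle-Efficient Contextual Bandits\\ with Dependent Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

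\begin{document}
\maketitle

\begin{abstract}
We give an oracle-efficient algorithm for contextual bandits with adversarial costs whose contexts need not be independent. The contexts may follow any unknown process that forgets its past after $\tau$ rounds. The learner has an empirical risk minimization (ERM) oracle and unlabeled draws from the long-run distribution. With $n$ rounds, $d$ actions and $N$ policies, the regret is of order $\sqrt{dn\log N}+n^{1/3}(d\tau\log N)^{2/3}$, up to one factor of $\log n$. The near-optimal rate for i.i.d.\ contexts therefore persists up to $\tau=(n/(d\log N))^{1/4}$, whereas the usual reduction to independent contexts loses a factor $\sqrt\tau$. We also prove that oracle-efficient methods must incur regret $\Omega(n^{1/3}\tau^{2/3})$. The exponents of $n$ and $\tau$ in our bound are thus optimal.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, takes one of $d$ actions, and learns the cost of that action alone. Against a class $\F$ of $N$ policies, EXP4 \cite{ACFS02} has regret $O(\sqrt{dn\log N})$ on any sequence of $n$ contexts and costs, but it keeps a weight for every policy. For large classes one would rather access $\F$ through an ERM oracle, as \cite{AHK14} do for i.i.d.\ data. This is impossible in general when contexts are arbitrary \cite{HK16}, so something must be assumed about them.

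Rakhlin and Sridharan \cite{RS16} showed that i.i.d.\ contexts and unlabeled data are enough, with no assumption on the costs. For a finite class, their main theorem bounds the regret of the BISTRO algorithm by $O(d^{1/2}n^{3/4}(\log N)^{1/4})$. The exponent of $n$ was lowered to $2/3$ in \cite{SLKS16,BHSS23}, and \cite{BuH26} reached $2/3$ without unlabeled data. Recently Banihashem and Hajiaghayi \cite{BaH26} obtained the near-optimal bound $O(\sqrt{dn\log N}\log(dn))$ for i.i.d.\ contexts and cost functions fixed in advance.

Independence is a strong assumption. Visitors to a website generate sessions of related requests, and the population of visitors varies over the day. The paper \cite{RS16} closes by asking about contexts generated by a stochastic process, and proposes to estimate the process and simulate its future. We show that no such estimate is needed. If the process forgets its past after $\tau$ rounds (Definition~\ref{def:forget}), then draws from its long-run distribution suffice for regret
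\begin{equation}\label{eq:intro}
O\Big(\log n\cdot\big[\sqrt{dn\log N}+n^{1/3}(d\tau\log N)^{2/3}\big]\Big).
\end{equation}

At $\tau=1$ this matches \cite{BaH26}. The gain is for $\tau>1$. When contexts $\tau$ rounds apart are nearly i.i.d., one can interleave $\tau$ copies of their method, for regret of order $\sqrt{d\tau n\log N}$ up to logarithms. We know of no better earlier guarantee with the same access to data. The bound \eqref{eq:intro} is never worse, and at $\tau=n^{1/4}$ it replaces $n^{5/8}$ by $n^{1/2}$. Relaxation methods tolerate arbitrary dependence, at rates $n^{3/4}$ and $n^{2/3}$, if the future contexts can be simulated or are known \cite{RS16,SLKS16}. Smoothed online learning \cite{HHSY22,VBRS26} allows dependence as long as each context has a bounded density given the past. In our setting a context may be a deterministic, unknown function of its predecessor.

The second term in \eqref{eq:intro} does not appear for EXP4. We prove that it is the price of using an oracle. There are classes with $\log N\le n^\epsilon$ on which every efficient method has regret $\Omega(n^{1/3}\tau^{2/3})$, even with two actions and full information.

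The results rest on the following ideas.
\begin{itemize}
\item We follow a perturbed leader \cite{KV05}, with a Poisson sample of unlabeled contexts as the perturbation \cite{HHSY22,BaH26}. We take two tools from \cite{BaH26}: the log-concavity of the probability that a policy leads, and a bound on the information the leader carries about one perturbation weight.
\item The main new step is a linearization lemma. It reduces stability after many correlated updates to the effects of single updates, and the earlier updates enter only at second order.
\item The perturbation grows where importance weights have been large, in the spirit of \cite{Wei26}. Our increments are nonnegative and charge all policies equally on average.
\item The lower bound hides a long chain of policies behind nested random families of small entropy. Each link of the chain is made expensive by decoys of the kind used in \cite{HK16}.
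\end{itemize}

\section{Notation}

We write $[d]=\{1,\dots,d\}$, $[y]_+=\max(y,0)$, and $\lceil y\rceil_2$ for the least power of two that is at least $y$. The letter $C$ denotes universal constants. A Poisson process $\Pi$ with finite intensity $\Lambda$ satisfies the Mecke and exponential formulas \cite{LP17}:
\begin{equation}\label{eq:poisson}
\E\sum_{z\in\Pi}F(z,\Pi)=\int\E F(z,\Pi+z)\,d\Lambda(z),\qquad
\E\exp\sum_{z\in\Pi}g(z)=\exp\int(e^g-1)\,d\Lambda,
\end{equation}
for nonnegative $F$ and bounded $g$.

\section{Setup}

Let $n\ge3$ and $d\ge2$. On round $t$, Nature reveals $x_t\in\X$ and fixes a hidden vector $c_t\in[0,1]^d$. Both may depend on the past. The learner then uses fresh randomness to choose $\pred_t\in[d]$, and observes $c_t(\pred_t)$. The regret against a policy $f:\X\to[d]$ is
\[
\Reg(f)=\sum_{t=1}^nc_t(\pred_t)-\sum_{t=1}^nc_t(f(x_t)).
\]
The learner can draw independent samples from a distribution $P$ on $\X$, and $\E_x$ denotes expectation under $P$. Let $\cH_s$ be the whole history through round $s$, including the learner's random draws.

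\begin{definition}\label{def:forget}
The contexts have \emph{forgetting time} $\tau$ if, for all $0\le s\le n-2\tau$,
\[
\E\,\Big\|\frac1\tau\sum_{t=s+\tau+1}^{s+2\tau}\Prob(x_t\in\cdot\mid\cH_s)-P\Big\|_{\mathrm{TV}}\le n^{-2}.
\]
\end{definition}

I.i.d.\ contexts have $\tau=1$. A Markov chain with stationary law $P$ and mixing time $t_{\rm mix}$ has $\tau=t_{\rm mix}\lceil2\log_2n\rceil$. The definition also covers i.i.d.\ sessions of $\tau$ rounds, with any dependence inside a session. The learner knows $\tau$ and nothing else about the dynamics.

A \emph{point} $z=(x,a,u)$ charges the weight $u\in\mathbb R$ to every policy with $f(x)=a$. For a finite list $Z$ of points, $Z(f)$ is the total charge to $f$. Lists are concatenated with $+$.

\begin{definition}
The \emph{ERM oracle} maps $Z$ to the policy $\ERM(Z)\in\F$ that minimizes $Z(f)$, with ties broken by a fixed order on $\F$. The policy is returned as a black box that can be evaluated at any context.
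\end{definition}

Except in Section~\ref{sec:infinite}, $|\F|=N<\infty$. We put $L=\log(eN)$. We often use \emph{monotonicity}: as $u$ increases, $\ind{\ERM(Z+(x,a,u))=f}$ is nonincreasing if $f(x)=a$, and nondecreasing otherwise.

\section{Perturbed Leaders under Correlated Updates}\label{sec:leaders}

Fix $\sigma>0$, a finite set of scales $\U=\{1,2,4,\dots\}$, and $U_0\in\U$. Sums over $u$ range over $\U$. A \emph{profile} is a bounded function $V:\X\times[d]\times\U\to[\sigma^2,\infty)$. We use two independent perturbations.
\begin{itemize}
\item $\Pi_V$ is a Poisson process of points $(x,a,u)$ with intensity $\Lambda_V=V(x,a,u)u^{-2}P(dx)$.
\item $G$ starts as a Poisson process with intensity $\sigma^2u^{-2}P(dx)$ on the points with $u\le U_0$. Each weight is then multiplied by an independent standard normal variable.
\end{itemize}
A \emph{leader} for the state $(Z,V)$ is a draw of $\ERM(Z+\Pi_V+G)$. The \emph{potential} of the state is
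\[
\Phi(Z,V)=\E\min_{f\in\F}\,(Z+\Pi_V+G)(f).
\]

Fix a state, and let $\omega$ be all the randomness of the perturbations except the normal multipliers. For a list $\Delta$ of further points, define
\[
r_f(\Delta)=\Prob\big(\ERM(Z+\Delta+\Pi_V+G)=f\mid\omega\big),\qquad
q^\Delta(a|x)=\E_\omega\sum_{f:f(x)=a}r_f(\Delta).
\]
We write $r_f$ and $q$ when $\Delta$ is empty. The effect of one point $z=(x,a,u)$ with $u>0$ is measured by
\[
\delta(z)=q(a|x)-q^z(a|x),\qquad h(z)=\E_\omega\sum_f\Big(\sqrt{r_f(z)}-\sqrt{r_f}\Big)^2 .
\]
By monotonicity, $0\le h(z)\le\E_\omega\sum_f|r_f(z)-r_f|=2\delta(z)$. The first lemma says that at a fresh context, $\delta$ is of first order in $u/\sigma$ and $h$ is of second order. Part (b) adapts the information bound of \cite{BaH26}.

\begin{lemma}\label{lem:fresh}
For every state and every function $g$ on points with values in $[0,1]$:
\begin{enumerate}
\item[(a)] $\E_x\sum_{a,u}g(x,a,u)\,\delta(x,a,u)\le\big(2L\,\E_x\sum_{a,u}q(a|x)\,g(x,a,u)^2u^2/V(x,a,u)\big)^{1/2}$.
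\item[(b)] $\E_x\sum_a\sum_{u\le U_0}h(x,a,u)/u^2\le13L/\sigma^2$.
\item[(c)] $\Phi(\emptyset,\sigma^2)\ge m_0-4\sigma\sqrt{|\U|L}-2U_0L$, where $m_0=\sum_u\sigma^2/u$.
\end{enumerate}
\end{lemma}

Under dependence, the current context is not fresh for the current state, because it is correlated with the most recent points. The next lemma transfers the question to an older state. Suppose that a point $z=(x,a,w)$ with $w\in\U$ comes with a scale $U(z)\in\U$ satisfying $U(z)\ge w$. Put
\[
\theta(z)=\frac{w}{U(z)},\qquad
\delta^*(z)=\sum_{w\le u\le U(z)}\frac wu\,\delta(x,a,u),\qquad
h^*(z)=\sum_{w\le u\le U(z)}\frac wu\,h(x,a,u).
\]

\begin{lemma}[Linearization]\label{lem:linear}
Let $\Delta$ be any list of such points with $\sum_{z\in\Delta}\theta(z)\le1/4$. Let $x$ be any context, and for each $a$ let $z^a=(x,a,w_a)$ satisfy $\theta(z^a)\le1/4$. Then
\[
\sum_a\big(q^\Delta(a|x)-q^{\Delta+z^a}(a|x)\big)+\sum_a\big[\tfrac12q(a|x)-q^\Delta(a|x)\big]_+
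\le200\Big(\sum_a\delta^*(z^a)+\sum_{z\in\Delta}h^*(z)\Big).
\]
\end{lemma}

Each term on the right involves one context only. Its expectation therefore does not depend on how the contexts are correlated with each other.

\section{The TAPAS Algorithm}

\begin{theorem}\label{thm:main}
Suppose that the contexts have forgetting time $\tau$, and let
\[
R=\sqrt{dnL}+n^{1/3}(d\tau L)^{2/3}.
\]
Then TAPAS (Algorithm~\ref{alg}) satisfies
\[
\max_{f\in\F}\E\,\Reg(f)\le CR\log n .
\]
If the sequence $(x_t,c_t)_{t\le n}$ is independent of the learner's randomness, the same bound holds for $\E\max_{f\in\F}\Reg(f)$. In particular, the regret is $O(\sqrt{dnL}\log n)$ whenever $\tau\le(n/(dL))^{1/4}$.
\end{theorem}

The claim is trivial if $R>n$, so we assume $R\le n$ from now on. The parameters are
\begin{gather*}
\ell=\log n,\qquad\gamma=(dn)^{-1/2},\qquad\sigma^2=300\ell R^2/L,\qquad M=\lceil100\ell/\gamma\rceil,\\
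H=288/\gamma,\qquad K=\lceil4\ell\rceil_2,\qquad w_0=\lceil d\tau\rceil_2,\qquad U_0=Kw_0 .
\end{gather*}
The set $\U$ consists of the powers of two in $[1,K\max(H,w_0)]$, so $|\U|\le C\ell$.

Cut time into blocks of $\tau$ rounds. Play arbitrarily on the first block and on a final incomplete block. Give the other blocks alternately to two separate copies of Algorithm~\ref{alg}, as in the classical blocking method \cite{Yu94}. Each copy is idle for $\tau$ rounds before each of its blocks.

\begin{algorithm}[h]
\caption{TAPAS: \textbf{T}wo \textbf{A}lternating \textbf{P}erturbed le\textbf{A}der\textbf{S} (one copy)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $Z=\emptyset$ and $V_0\equiv\sigma^2$.
\FOR{the blocks $j=1,\dots,J$ of this copy}
\STATE Before the idle period, draw and store $M$ independent leaders for $(Z,V_{j-1})$. Let $\bar q_j(a|x)$ be the fraction of them that choose $a$ at $x$.
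\STATE Define the following functions of $(x,a)$, and the new profile:
\[
e_j=\frac{\bar q_j+\gamma}{72},\quad W_j=\Big\lceil\frac2{e_j}\Big\rceil_2,\quad
\kappa_j=\Big(\sum_{u\ge W_j}\frac1u\Big)^{-1},\quad V_j=V_{j-1}+\tau\kappa_j\ind{u\ge W_j}.
\]
\FOR{the rounds $t$ of block $j$}
\STATE Observe $x_t$. Draw $M$ independent leaders for $(Z,V_j)$, and let $\widehat q_t(a)$ be the fraction of them that choose $a$ at $x_t$.
\STATE Play $\pred_t\sim p_t$, where $p_t(a)\propto\max\{\widehat q_t(a),e_j(x_t,a)\}$. Observe $c_t(\pred_t)$.
\STATE Let $w=W_j(x_t,\pred_t)$. With probability $c_t(\pred_t)/(w\,p_t(\pred_t))$, append $(x_t,\pred_t,w)$ to $Z$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\sum_ae_j\le1$, the normalizing constant of $p_t$ lies in $[1,2]$. Hence $p_t\ge e_j/2\ge1/W_j$, and the probability in the last step is at most one. Also $W_j/2\le\kappa_j\le W_j\le H$.

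\begin{lemma}
TAPAS makes $O(\sqrt{dn}\log n)$ oracle calls per round. The expected numbers of unlabeled samples, policy evaluations and arithmetic operations are polynomial in $n$.
\end{lemma}
\begin{proof}
A round uses at most $2M$ leaders. To draw $\Pi_{V_j}$, draw $\Pi_{\bar V}$ for the constant profile $\bar V=\sigma^2+nH$, and keep each point with probability $V_j/\bar V$. The expected number of points is at most $2d\bar V$. Computing $V_j$ at a point takes at most $nM$ evaluations of stored policies. The list $G$ is drawn directly.
\end{proof}

TAPAS asks more of the oracle than BISTRO does. It makes more calls, and it needs the minimizer rather than the minimum value.

The form of $R$ can be read off from Section~\ref{sec:leaders}. Ignoring $d$, $L$ and logarithms, the perturbation costs $\sigma$ and the first-order terms cost $\sqrt n$. The second-order terms cost $(\tau/\sigma)^2$ per round. Balancing $\sigma$ against $n\tau^2/\sigma^2$ gives $n^{1/3}\tau^{2/3}$.

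\section{Extensions}

\subsection{Infinite policy classes}\label{sec:infinite}

\begin{lemma}\label{lem:infinite}
Let $\F=\{f_1,f_2,\dots\}$, with ties broken by the index. If $\F$ induces at most $N$ labelings on every set of $n^{40}$ contexts, then Theorem~\ref{thm:main} holds with $L=\log(eN)$.
\end{lemma}

A class of Natarajan dimension $k\ge1$ induces at most $(md^2)^k$ labelings on $m$ contexts \cite{Nat89}. For such classes we may take $L=O(k\log n)$.

\subsection{A matching lower bound}

Call the \emph{work} of a learner the total number of its oracle calls, of the points listed in them, and of its evaluations of returned policies. The learner has no other access to $\F$. Its remaining computation is unlimited.

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all $1\le\tau\le n^{1-\epsilon}$. There is a finite set $\X$ such that, for every learner with work at most $\exp(n^c)$, some instance with $d=2$, $\log N\le n^\epsilon$, $P$ uniform on $\X$ and forgetting time $\tau$ gives
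\[
\max_{f\in\F}\E\,\Reg(f)\ge\tfrac1{10}\,n^{1/3}\tau^{2/3}.
\]
The contexts come in i.i.d.\ sessions of length $\tau$, and the costs do not depend on the learner. The bound holds even if the whole vector $c_t$ is revealed after each round.
\end{theorem}

Regret $\Omega(\sqrt n)$ is unavoidable already with two policies \cite{ACFS02}. For two actions and $\log N\le n^\epsilon$, the best oracle-efficient regret is therefore $\sqrt n+n^{1/3}\tau^{2/3}$, up to a factor $O(n^\epsilon)$. In particular, the exponent in the threshold $\tau\approx n^{1/4}$ cannot be raised.

\section{Open Problems and Future Directions}

Theorem~\ref{thm:lower} settles the exponents of $n$ and $\tau$. It does not settle how the second term should depend on $d$ and $\log N$. It also does not apply to a learner who can simulate the future of the current trajectory, and we do not know the best dependence on $\tau$ for such a learner. Finally, it would be useful to keep the guarantee of Theorem~\ref{thm:main} when $\tau$ is unknown and past contexts are the only unlabeled data.

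\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fresh}}]
(a) Let $\widehat f$ be the leader, and write $\Lambda=\Lambda_V$, $\mu_f=\E_\omega r_f$ and $\mu_f^z=\E_\omega r_f(z)$. For $\mu_f>0$ put $\eta_f(z)=[1-\mu_f^z/\mu_f]_+$. The Mecke formula, Jensen's inequality and the exponential formula give, in this order,
\[
-\int\eta_f(1-\eta_f)\,d\Lambda=\E\Big[-\sum_{z\in\Pi_V}\eta_f(z)\,\Big|\,\widehat f=f\Big]
\le\log\frac{\E e^{-\sum_{z\in\Pi_V}\eta_f(z)}}{\mu_f}
=\log\frac1{\mu_f}+\int(e^{-\eta_f}-1)\,d\Lambda .
\]
Since $e^{-\eta}-1\le-\eta+\eta^2/2$, we get $\int\eta_f^2\,d\Lambda\le2\log(1/\mu_f)$. Hence $\sum_f\mu_f\int\eta_f^2\,d\Lambda\le2L$. By monotonicity, $\delta(x,a,u)=\sum_{f:f(x)=a}\mu_f\eta_f(x,a,u)$. The Cauchy--Schwarz inequality with weights $\mu_fV/u^2$ gives (a).

(b) Given $\omega$, the normal multipliers are independent. Their mutual informations with $\widehat f$ therefore sum to at most the entropy of $\widehat f$, which is at most $L$. By the Mecke formula,
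\[
\E_x\sum_a\sum_{u\le U_0}\frac{\sigma^2}{u^2}\,\E_\omega I_\omega(x,a,u)\le L .
\]
Here $I_\omega(x,a,u)$ is the mutual information between a standard normal $\xi$ and a policy drawn from $r^\xi=(r_f((x,a,u\xi)))_f$. The KL divergence dominates the squared Hellinger distance $\|\sqrt r-\sqrt{r'}\|_2^2$. So, for an independent copy $\xi'$,
\[
\E\big\|\sqrt{r^\xi}-\sqrt{r^{\xi'}}\big\|_2^2\le2\,\E\big\|\sqrt{r^\xi}-\sqrt{\E r^\xi}\big\|_2^2\le2I_\omega(x,a,u).
\]
With probability more than $2/13$, one of $\xi,\xi'$ is at least $1$ and the other is at most $0$. On this event, monotonicity shows that the squared distance on the left is at least $\|\sqrt{r^1}-\sqrt{r^0}\|_2^2$. Thus $h\le13\,\E_\omega I_\omega$, and (b) follows.

(c) Each $\Pi_{\sigma^2}(f)$ has mean $m_0$. By \eqref{eq:poisson}, $\log\E e^{\lambda(m_0-\Pi_{\sigma^2}(f))}\le\lambda^2\sigma^2|\U|/2$ for $\lambda>0$. Hence $\E\min_f\Pi_{\sigma^2}(f)\ge m_0-\sigma\sqrt{2|\U|L}$.

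Given $\omega$, the variable $G(f)$ is centered normal. Its variance $v_f$ is the sum of $u^2$ over the points that charge $f$. By \eqref{eq:poisson}, $\log\E e^{v_f/U_0^2}\le2\sigma^2|\U|/U_0^2$, so $\E\max_fv_f\le2\sigma^2|\U|+U_0^2L$. Finally $\E\min_fG(f)\ge-\sqrt{2L\,\E\max_fv_f}$. Adding the two bounds gives (c).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:linear}}]
We argue for fixed $\omega$, with $q,\delta,h$ defined without $\E_\omega$. The lemma then follows by averaging, since $[\cdot]_+$ is convex.

Fix the contexts and actions of finitely many added points. The set of weights and normal multipliers for which $f$ is returned is an intersection of halfspaces. By Pr\'ekopa's theorem \cite{Pre73}, marginals of log-concave functions are log-concave. Hence $r_f(\cdot)$ is log-concave in the added weights.

Let $z=(x,a,w)$ and $r_f>0$, and write $\rho_f(u)=r_f((x,a,u))/r_f$. Call $f$ \emph{regular} for $z$ if $\rho_f(U(z))\ge1/2$, and \emph{fragile} otherwise. If $f$ is fragile, let $u_f$ be the least scale in $[w,U(z)]$ with $\rho_f(u_f)<1/2$. Define
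\[
\zeta_f(z)=\begin{cases}
\theta(z)\,r_f\log\min\{\rho_f(U(z)),2\}&\text{if $f$ is regular},\\
-8r_f\,w/u_f&\text{if $f$ is fragile},\\
0&\text{if $r_f=0$}.
\end{cases}
\]

\emph{A linear lower bound.} We claim that every list $\Delta'$ with $\sum_{z\in\Delta'}\theta(z)\le1/2$ satisfies
\begin{equation}\label{eq:envelope}
r_f(\Delta')\ge r_f+\sum_{z\in\Delta'}\zeta_f(z).
\end{equation}
We may assume $r_f>0$. The regular terms have total absolute value at most $r_f/2$. Let $F$ be the sum of $w/u_f$ over the points for which $f$ is fragile. If $F\ge1/4$, the right side of \eqref{eq:envelope} is negative and we are done.

Otherwise each of these points has $u_f>4w$, so $\rho_f(u_f/2)\ge1/2$. Write such a point as $2w/u_f$ times $(x,a,u_f/2)$. Write every other point as $\theta(z)$ times $(x,a,U(z))$. The coefficients sum to at most $2F+1/2\le1$, and we give the remainder to the empty list. Log-concavity yields
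\[
\log\frac{r_f(\Delta')}{r_f}\ge\sum_{z\text{ regular}}\theta(z)\log\rho_f(U(z))-2F\log2\ge\frac1{r_f}\sum_{z\in\Delta'}\zeta_f(z).
\]
Now $e^y\ge1+y$ gives \eqref{eq:envelope}.

\emph{Sums over policies.} Fix $z=(x,a,w)$ and put $U=U(z)$. If $\rho_f(u)<1/2$, then $r_f\le12r_f(\sqrt{\rho_f(u)}-1)^2$. Grouping the fragile policies by $u_f$ gives
\begin{equation}\label{eq:fragile}
\sum_{f\text{ fragile}}|\zeta_f(z)|\le96\,h^*(z).
\end{equation}
Next, add the identity $\sum_f(r_f((x,a,U))-r_f)=0$ to $-\sum_{f\text{ regular}}\zeta_f(z)/\theta(z)$, and write $\rho=\rho_f(U)$. A regular policy contributes $r_f(\rho-1-\log\min\{\rho,2\})$, which is at most $3r_f(\sqrt\rho-1)^2$ because $\rho\ge1/2$. A fragile policy contributes a negative amount. A policy with $r_f=0$ contributes exactly its term in $h(x,a,U)$. The total is at most $3h(x,a,U)$. With \eqref{eq:fragile}, this shows
\begin{equation}\label{eq:deficit}
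-\sum_f\zeta_f(z)\le99\,h^*(z).
\end{equation}
If $f(x)=a$ then $\rho\le1$, and $-\log\rho\le2(1-\rho)$ on $[1/2,1]$. Using \eqref{eq:fragile} and $h\le2\delta$,
\begin{equation}\label{eq:drop}
-\sum_{f:f(x)=a}\zeta_f(z)\le2\theta(z)\,\delta(x,a,U)+96\,h^*(z)\le194\,\delta^*(z).
\end{equation}

\emph{Conclusion.} The first sum in the lemma equals $1-\sum_fr_f(\Delta+z^{f(x)})$. By \eqref{eq:envelope}, \eqref{eq:deficit} and \eqref{eq:drop}, it is at most $99\sum_{z\in\Delta}h^*(z)+194\sum_a\delta^*(z^a)$. The second sum is at most $\sum_f[r_f/2-r_f(\Delta)]_+$. By \eqref{eq:envelope}, the term for $f$ is at most the sum of $|\zeta_f(z)|$ over the $z\in\Delta$ for which $f$ is fragile. By \eqref{eq:fragile}, the total is at most $96\sum_{z\in\Delta}h^*(z)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:infinite}}]
The size of $\F$ enters the analysis only through Lemma~\ref{lem:fresh}. Fix a state reached by the algorithm. Replace $P$ by the uniform distribution on a pool of $n^{40}-n$ independent draws from $P$. Given the pool, a policy can lead only if it is the first one with its labeling of the pool and of the contexts in $Z$. There are at most $N$ such policies, so Lemma~\ref{lem:fresh} holds for the pool. Average over the pool, using Jensen's inequality in (a).

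Each expectation in Lemma~\ref{lem:fresh} involves one context $x$ and, before thinning, a Poisson number of further contexts with mean $O(n^4)$. Draws from the random pool can be coupled to equal independent draws from $P$ unless a pool index repeats. This has probability $O(n^{-32})$. All the integrands have second moment $O(n^{12})$. By Cauchy--Schwarz, returning to $P$ changes each expectation by $O(n^{-10})$. These errors add $O(1)$ to the bound in Appendix~\ref{app:upper}.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}

The assumption $R\le n$ gives $d\tau L\le n$, and hence $R\ge d\tau L$. Consequently
\begin{equation}\label{eq:params}
\sigma^2\ge300\ell\max\{dn,d^2\tau^2\}\ge\ell\tau H,\qquad1/n\le\gamma\le1/d,\qquad U_0\le16\ell d\tau .
\end{equation}
The unassigned rounds cost at most $2\tau\le2R$, so it is enough to treat one copy. Let $Z_j$ be its list at the start of block $j$. Let $q_j,\delta_j,h_j$ be the quantities of Section~\ref{sec:leaders} for the state $(Z_j,V_j)$. Give a point $z$ of weight $w$ the scale $U(z)=K\max(w,w_0)$. Define
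\[
s_j(x)=\sum_a\sum_{u\ge W_j(x,a)}\frac{W_j(x,a)}{u}\,\delta_j(x,a,u),\qquad
k_j(x)=\sum_a\frac{h_j^*(x,a,W_j(x,a))}{W_j(x,a)} .
\]
Since $h_j\le2\delta_j\le2q_j$, we have $s_j\le2$ and $k_j\le4$. Both functions are determined $\tau$ rounds before block $j$ begins.

\paragraph{Accuracy of the weights}
We first show that the change from $V_{j-1}$ to $V_j$ has little effect on probabilities. Let $\Lambda$ and $(1+g)\Lambda$ be the two intensities, in either order. By \eqref{eq:params},
\[
|g|\le\frac{\tau H}{\sigma^2}\le\frac1\ell,\qquad
\int g^2d\Lambda\le\E_x\sum_a\sum_{u\ge W_j}\frac{\tau^2W_j^2}{\sigma^2u^2}\le\frac{2d\tau^2}{\sigma^2}\le\frac1\ell .
\]
The likelihood ratio of the two Poisson processes is $e^{-\int g\,d\Lambda}\prod_{z\in\Pi}(1+g(z))$. By \eqref{eq:poisson}, its $\ell$-th moment is
\[
\exp\int\big((1+g)^\ell-1-\ell g\big)\,d\Lambda\le\exp\Big(\ell^2\int g^2d\Lambda\Big)\le e^\ell .
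\]
By H\"older's inequality, an event of probability $p$ under one law has probability at most $e\,p^{1-1/\ell}\le e^2(p+\gamma)$ under the other. So the change of profile multiplies $q(a|x)+\gamma$ by a factor in $[1/9,9]$.

By Bernstein's inequality, the frequency $\widehat p$ of an event of probability $p$ in $M$ trials satisfies
\begin{equation}\label{eq:bernstein}
\Prob\big(|\widehat p-p|>(p+\gamma)/2\big)\le2e^{-M\gamma/10}\le2n^{-10}.
\end{equation}
Call $x$ \emph{bad} for block $j$ if $(\bar q_j(a|x)+\gamma)/(q_j(a|x)+\gamma)\notin[1/18,18]$ for some $a$. The bad set has expected $P$-measure at most $2dn^{-10}$. Outside it,
\begin{equation}\label{eq:good}
e_j\le(q_j+\gamma)/4,\qquad q_jW_j\le288\cdot18 .
\end{equation}

\paragraph{Change of profile}
Write $\Pi_{V_j}=\Pi_{V_{j-1}}+\Pi'$ with independent summands, and let $\widehat f$ be the leader for $(Z_j,V_j)$. Adding $\Pi'$ raises the minimum by at least $\Pi'(\widehat f)$. The Mecke formula gives
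\begin{equation}\label{eq:profile}
\Phi(Z_j,V_j)-\Phi(Z_j,V_{j-1})\ge\tau\,\E_x\sum_a\sum_{u\ge W_j}\frac{\kappa_j}{u}\big(q_j(a|x)-\delta_j(x,a,u)\big)\ge\tau-\tau\,\E_xs_j(x),
\end{equation}
because $\sum_{u\ge W_j}\kappa_j/u=1$ and $\kappa_j\le W_j$. The same identity shows that $\E\,\Pi'(f)=\tau$ for every fixed $f$.

\paragraph{One round}
Let $t$ be a round of block $j$, and let $\E_t$ condition on $\cH_{t-1}$, $x_t$ and $c_t$. Let $\Delta$ be the list of points appended earlier in the block. Put $z^a=(x_t,a,W_j(x_t,a))$. Whatever $p_t$ is, the point $z^a$ is appended with probability $c_t(a)/W_j(x_t,a)$. Adding a point raises the minimum by at least its charge to the new leader. So the increase $\phi_t\ge0$ of the potential in this round satisfies
\[
\E_t\phi_t\ge\sum_ac_t(a)\,q_j^{\Delta+z^a}(a|x_t).
\]

On the other hand, $p_t\le\widehat q_t+[e_j-\widehat q_t]_+$ and $\E_t\widehat q_t=q_j^\Delta(\cdot|x_t)$. If $x_t$ is not bad, then \eqref{eq:bernstein} and \eqref{eq:good} give
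\[
\E_tc_t(\pred_t)\le\sum_ac_t(a)\,q_j^\Delta(a|x_t)+\sum_a\big[\tfrac12q_j(a|x_t)-q_j^\Delta(a|x_t)\big]_++3d\gamma .
\]
Suppose also that $\sum_{z\in\Delta}\theta(z)\le1/4$. Since $\theta(z^a)\le1/K\le1/4$, Lemma~\ref{lem:linear} applies. The terms of its first sum are nonnegative and $c_t\le1$, so
\begin{equation}\label{eq:round}
\E_t[c_t(\pred_t)-\phi_t]\le200\,s_j(x_t)+200\sum_{z\in\Delta}h_j^*(z)+3d\gamma .
\end{equation}
In all other cases the left side is at most $1$.

\paragraph{One block}
In each round, $K\sum_{z\in\Delta}\theta(z)$ grows by at most $1$, and by at most $d/w_0\le1/\tau$ in conditional expectation. Its exponential therefore has mean at most $e^{e-1}<6$ at the end of the block. Hence $\sum_{z\in\Delta}\theta(z)$ exceeds $1/4$ with probability at most $6e^{-K/4}\le6/n$.

The point appended in round $t$ has expected $h_j^*$-value at most $k_j(x_t)$, and it enters \eqref{eq:round} in at most $\tau$ rounds. Summing over the rounds $t$ of the block,
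\[
\E\sum_t[c_t(\pred_t)-\phi_t]\le C\,\E\sum_t\big(s_j(x_t)+\tau k_j(x_t)+\ind{x_t\text{ is bad}}+d\gamma\big).
\]
The function of $x_t$ on the right is at most $8\tau$ and is determined before the idle period. By Definition~\ref{def:forget}, we may replace each $x_t$ by a draw from $P$, with total error at most $C\tau^2/n^2$. This is the only use of the assumption on the contexts.

To bound $\tau k_j$, split the actions in two groups. If $W_j>w_0$, then $\tau h_j/u\le2\delta_jW_j/u$. If $W_j\le w_0$, then only scales $u\le U_0$ occur. Hence
\[
\tau k_j(x)\le2s_j(x)+\tau U_0\sum_a\sum_{u\le U_0}h_j(x,a,u)/u^2 .
\]
Lemma~\ref{lem:fresh}(b) now gives
\begin{equation}\label{eq:block}
\E\sum_t[c_t(\pred_t)-\phi_t]\le C\tau\Big(\E\,\E_xs_j(x)+\frac{\tau U_0L}{\sigma^2}+d\gamma\Big).
\end{equation}

\paragraph{First-order terms}
Apply Lemma~\ref{lem:fresh}(a) with $g=(W_j/u)\ind{u\ge W_j}$. Outside the bad set, $q_jW_j^2\le C\kappa_j$ by \eqref{eq:good}. On the bad set we use $W_j^2/V_j\le H^2/\sigma^2\le C$. Thus
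\[
\E\big(\E_xs_j(x)\big)^2\le\frac{CL}{\tau}\,\E\,\E_x\sum_{a,u}\frac{V_j-V_{j-1}}{V_j}+\frac{CL}{n^2}.
\]
For every $(x,a,u)$ we have $\sum_j(V_j-V_{j-1})/V_j\le\log(V_J/V_0)\le\log(1+n)$. Since $J\tau\le n$ and $|\U|\le C\ell$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:first}
\tau\sum_{j\le J}\E\,\E_xs_j(x)\le C\ell\sqrt{dnL}.
\end{equation}

\paragraph{Regret bound}
Fix $f\in\F$. From here on, sums over $t$ run over all rounds of the copy. The point appended in round $t$ charges $f$ exactly $c_t(f(x_t))$ in conditional expectation. The final perturbation charges it $m_0+J\tau$ in expectation. Therefore
\begin{equation}\label{eq:final}
\E\,\Phi(Z_{J+1},V_J)\le\E\sum_tc_t(f(x_t))+m_0+J\tau .
\end{equation}
Telescope the potential using \eqref{eq:profile} and \eqref{eq:block}. Then apply \eqref{eq:first}, \eqref{eq:final} and Lemma~\ref{lem:fresh}(c). The terms $m_0$ and $J\tau$ cancel, leaving
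\[
\E\sum_t[c_t(\pred_t)-c_t(f(x_t))]\le C\Big(\sigma\sqrt{\ell L}+U_0L+\ell\sqrt{dnL}+\frac{n\tau U_0L}{\sigma^2}+nd\gamma\Big).
\]
Every term is $O(\ell R)$, by \eqref{eq:params} and $R^3\ge n(d\tau L)^2$. Adding the two copies proves the first claim.

If $(x_t,c_t)_{t\le n}$ is independent of the learner's randomness, then \eqref{eq:final} holds conditionally on this sequence. We may then take $f$ to be the best policy in hindsight, which proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}

The notation of this appendix is separate from that of the algorithm. The actions are $\pm1$. An oracle input is equivalent to a vector $w$ indexed by contexts, and the oracle returns the first maximizer of $\langle w,f\rangle$. For a family $\cA$ of sign vectors on some of the contexts, write $\val(\cA)=\max_{g\in\cA}\langle w,g\rangle$, with the inner product taken over those contexts. Set
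\[
D=\lceil2/\epsilon\rceil,\qquad m=\lfloor n/\tau\rfloor,\qquad b=\lfloor(m/4)^{1/(3D)}\rfloor,\qquad\Gamma=\lceil e^{\sqrt b}\rceil .
\]
Throughout, $n$ is large and implicit constants may depend on $D$. With $c=\epsilon/(8D)$ we have $\Gamma\ge\exp(n^c)\ge n$. We build a random instance that is hard for every learner of work at most $\Gamma$. Averaging then gives a fixed instance.

\paragraph{Contexts and costs}
There are $\Gamma^3$ sessions, and session $s$ consists of the contexts $(s,1),\dots,(s,\tau)$. These pairs are named by a uniformly random bijection onto $\X=[\Gamma^3\tau]$. Nature presents independent uniform sessions one after another, so the forgetting time is $\tau$.

Each session has an independent uniform \emph{address} in $[b^2]^D$. For a word $u\in[b]^j$ with $1\le j\le D$, let $U_u$ be the set of sessions whose address begins with $u$. Let $V_u$ be the set of sessions whose address agrees with $u$ in the first $j-1$ digits and is larger in digit $j$. The \emph{stages} are the words $v\in[b]^D$, in lexicographic order. A stage $v$ partitions the sessions into its \emph{past} (addresses below $v$), the set $U_v$, and the sets $V_u$ for the $D$ prefixes $u$ of $v$.

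Draw a uniform sign vector $y$ on all contexts. Time is divided into one phase per stage. Phase $v$ ends with the first complete session presented during it that lies in $U_v$. This session $s_v$, if it exists, is the \emph{test} of stage $v$. The last stage has no test. Action $a$ costs $\ind{a\ne y(x_t)}$ during a test, and $0$ at all other times.

\paragraph{Policies}
Let $M_{D+1}=2\Gamma^{30}$, and for $j\le D$ let $M_j=M_{j+1}^3$ and $B_j=10^{6(D-j)}b^2$. Note that $\log M_j=O(\sqrt b)$. Draw the following, with fresh randomness each time.
\begin{itemize}
\item For each session and each $j\le D$, a \emph{level-$j$ codebook}. It consists of $M_j/2$ uniform words in $\{\pm1\}^\tau$ and their negatives.
\item For each $u\in[b]^j$, a family $\cR_u$ of $\lceil\exp(5B_j(b+1-u_j))\rceil$ vectors on $V_u$. Each vector picks an independent uniform level-$j$ codeword on every session.
\item For each stage $v$, a family $\cB_v$ of $\Gamma^{30}$ uniform vectors on $U_v$.
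\item For each stage $v$ and each $s\in U_v$, a family of $\Gamma^{12}$ uniform vectors on $U_v$, called the \emph{seeds} of $s$.
\end{itemize}
A seed of $s$, an \emph{index} $i\in[\tau]$ and a sign define a \emph{decoy} of $s$. To form it, overwrite the entries $(s,1),\dots,(s,i-1)$ of the seed with those of $y$, and multiply the entry $(s,i)$ by the sign. A stage has at most $2\Gamma^{16}$ decoys, and each is a uniformly distributed vector.

The \emph{layer} $\cA_v$ consists of all policies that equal $y$ on the past of $v$, a member of $\cR_u$ on $V_u$ for each prefix $u$, and a member of $\cB_v$ or a decoy on $U_v$. The class $\F$ is the list of all layers, ordered by stage. Within a layer, policies that use $\cB_v$ come first, and those that use decoys follow by increasing index. Remaining ties follow the order of generation.

We have $\log|\F|=O(b^3)=O(n^{1/D})\le n^\epsilon$. Every policy in the last layer has cost zero, so it suffices to count the learner's mistakes in tests.

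\paragraph{Later layers stay hidden}
Let $\cA_v^\circ$ be the part of $\cA_v$ that uses $\cB_v$ or a decoy of $s_v$. Let $\cG_v$ be the $\sigma$-field generated by:
\begin{itemize}
\item the learner's coins, the names, and the sequence of presented sessions;
\item the sets $U_u$ for all prefixes $u$ of stages up to $v$, which determine the tests up to $s_v$;
\item $y$ on $s_v$, and all ingredients of $\cA_v^\circ$ and of the earlier layers, including the codebooks they use.
\end{itemize}
These $\sigma$-fields increase with $v$.

\begin{lemma}\label{lem:hidden}
Let $w$ be $\cG_v$-measurable. With probability $1-O(\Gamma^{-3})$:
\begin{enumerate}
\item[(i)] no decoy of a session in $U_v$ other than $s_v$ has value above $\val(\cB_v)$;
\item[(ii)] if $v'$ is the stage after $v$, then $\val(\cA_{v'})\le\val(\cA_v^\circ)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Halfspaces cut at most $e^{2p^2}$ distinct subsets out of $\{\pm1\}^p$ \cite{Cov65}, and here $p\le\Gamma^4$. Let $\cR$ consist of independent draws from a law $\mu$ on such a cube. Take a union bound over these subsets, using Hoeffding's inequality for the second statement below. With probability at least $1-e^{-\Gamma}$,
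\begin{align}
&\mu\{g:\langle w,g\rangle>\val(\cR)\}\le\Gamma^9/|\cR|\quad\text{for all }w,\label{eq:net}\\
&\text{each halfspace has frequency in $\cR$ within $\Gamma^5/\sqrt{|\cR|}$ of its $\mu$-measure.}\label{eq:approx}
\end{align}
We condition on $\cG_v$. We may assume \eqref{eq:net} for $\cB_v$, for the seeds of $s_v$ restricted to $U_v\setminus\{s_v\}$, and for the $\cR_u$ with $u$ a prefix of $v$. We may also assume \eqref{eq:approx} for the codebooks of these $\cR_u$. At level $j$ the error is $\varepsilon_j=\Gamma^5\sqrt{2/M_j}$, and $M_{j+1}\varepsilon_j\le\Gamma^{-10}$.

The decoys in (i) are conditionally uniform. By \eqref{eq:net}, statement (i) fails with probability at most $2\Gamma^{16+9-30}$.

For (ii), let $j$ be the first digit at which $v$ and $v'$ differ, and let $u,u'$ be their prefixes of length $j$. Both families are products, and their factors agree outside $U_u\cup V_u$. We compare them on $U_u$ and on $V_u$ separately.

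\emph{On $U_u$.} Here every member of $\cA_{v'}$ equals $y$. We check that each factor of $\cA_v^\circ$ does at least as well as $y$. On the past of $v$ the factor is $y$ itself. On $U_v$, every seed of $s_v$ has a decoy that equals $y$ on all of $s_v$. The vector $y$ is conditionally uniform on the rest of $U_v$, so \eqref{eq:net} bounds the failure probability by $\Gamma^{-3}$. If there is no test, we use $\cB_v$ in the same way.

It remains to consider $V_{u''}$ for a prefix $u''$ of $v$ of length $i>j$. By \eqref{eq:approx}, on each session we can couple $y$ with a uniform codeword so that the codeword has at least the value of $y$, except with probability $\varepsilon_i$. (Shift the quantile coupling by $\varepsilon_i$.) Hence $y$ beats $\cR_{u''}$ with probability at most $\Gamma^3\varepsilon_i+\Gamma^9/|\cR_{u''}|\le\Gamma^{-3}$.

\emph{On $V_u$.} Write $V=V_u$, $U=U_{u'}$, $B=B_j$ and $A=5B(b+1-u_j)\le5bB$. The factor of $\cA_v^\circ$ is $\cR_u$. The factor of $\cA_{v'}$ is the product of $\cR_{u'}$ on $V\setminus U$ and a family $\cS$ on $U$. Given $\cG_v$, the sessions of $V$ belong to $U$ independently, each with probability at most $2/b^2$. If we also condition on all addresses, every member of $\cS$ is a uniform vector, because its ingredients are not used by the layers up to $v$. Moreover,
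\begin{equation}\label{eq:size}
\log|\cS|+3\log\Gamma\le5b\sum_{i>j}B_i+O(\sqrt b)\le6\cdot10^{-6}\,bB .
\end{equation}

For $s\in V$, let $w_s$ be the restriction of $w$ to $s$. Let $X_s$ be the value of a uniform level-$j$ codeword of $s$, and let $X_s^{\max}$ be its largest possible value. The $X_s$ are independent and symmetric. Put $X=\sum_{s\in V}X_s$. On each session, $\cS$ uses at most $M_{j+1}$ words, each uniform. By \eqref{eq:approx}, except with probability $\Gamma^3M_{j+1}\varepsilon_j\le\Gamma^{-3}$,
\begin{equation}\label{eq:cap}
\langle w_s,g_s\rangle\le X_s^{\max}\quad\text{for all }g\in\cS\text{ and }s\in U .
\end{equation}
Let $\pi=\Prob(X=\sum_sX_s^{\max})$. If $\pi\ge e^{B-A}$, then \eqref{eq:net} forces $\val(\cR_u)=\sum_sX_s^{\max}$, and \eqref{eq:cap} finishes the comparison.

Suppose that $\pi<e^{B-A}$. Let $\psi_s=\log\E e^{\lambda X_s}\ge0$, and write $\psi_{V'}=\sum_{s\in V'}\psi_s$ for $V'\subseteq V$. Tilt each codebook by the density $\rho_s=e^{\lambda X_s-\psi_s}\le M_j$, and let $\mathrm{KL}_s=\E\rho_s\log\rho_s$. The sum of the $\mathrm{KL}_s$ is continuous in $\lambda$, vanishes at $0$, and tends to $\log(1/\pi)$ as $\lambda\to\infty$. Choose $\lambda>0$ so that it equals $A-B$.

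For $0\le\rho\le M_j$ we have $\rho\log^2\rho\le(2+\log M_j)(\rho\log\rho-\rho+1)$. So, under the tilted law, $\lambda X-\psi_V$ has mean $A-B$ and variance at most $(2+\log M_j)A=o(B^2)$. It is within $B/2$ of its mean with tilted probability at least $1/2$. Undoing the tilt,
\[
\Prob(\lambda X\ge\psi_V+A-2B)\ge\tfrac12e^{-A+B/2}>\Gamma^9/|\cR_u| .
\]
By \eqref{eq:net}, it follows that
\begin{equation}\label{eq:outer}
\lambda\,\val(\cR_u)\ge\psi_V+A-2B .
\end{equation}
The family $\cR_{u'}$ has $\lceil e^{A-5B}\rceil$ fresh members. By Markov's inequality for $\sum_{g\in\cR_{u'}}e^{\lambda\langle w,g\rangle}$, except with probability $\Gamma^{-3}$,
\begin{equation}\label{eq:inner}
\lambda\,\val(\cR_{u'})\le\psi_{V\setminus U}+A-4B .
\end{equation}

To bound $\val(\cS)$, put $t_s=\min\{1,\lambda^2\|w_s\|_2^2\}$. The Paley--Zygmund inequality and \eqref{eq:approx} give $\Prob(|X_s|\ge\|w_s\|_2/2)\ge1/8$. The mean of $\operatorname{sign}X_s$ is $0$, while its tilted mean is
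\[
\frac{\E\sinh(\lambda|X_s|)}{\E\cosh(\lambda|X_s|)}\ge\E\tanh(\lambda|X_s|)\ge\frac{\sqrt{t_s}}{18}.
\]
The first inequality holds because $\cosh$ and $\tanh$ both increase on $[0,\infty)$. Pinsker's inequality gives $t_s\le700\,\mathrm{KL}_s$. So $T=\sum_{s\in U}t_s$ has mean at most $7000B/b$. Since $\E e^T\le e^{2\E T}$, we have $T\le15000B/b$ except with probability $\Gamma^{-3}$.

At most $T$ sessions of $U$ have $t_s=1$. On each of them we use \eqref{eq:cap} and $\lambda X_s^{\max}\le\psi_s+\log M_j$. On the other sessions we use Hoeffding's inequality and a union bound over $\cS$. Except with probability $\Gamma^{-3}$,
\[
\lambda\,\val(\cS)\le\psi_U+T\log M_j+\sqrt{2T(\log|\cS|+3\log\Gamma)}\le\psi_U+2B,
\]
where the last step uses \eqref{eq:size} and $\log M_j=O(\sqrt b)$. Together with \eqref{eq:outer} and \eqref{eq:inner}, this gives $\val(\cR_{u'})+\val(\cS)\le\val(\cR_u)$.
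\end{proof}

\paragraph{A restricted oracle}
Run the learner with the following oracle. In phase $v$ it searches only the earlier layers and $\cA_v^\circ$. Among the decoys of $s_v$, it searches only those whose index is at most $\max(1,i)$, where $i$ is the number of contexts of the test revealed so far. In this run, the prediction at $(s_v,i)$ is independent of $y(s_v,i)$. Every round of a test is therefore a mistake with probability $1/2$.

We claim that this run equals the real run with probability $1-O(1/\Gamma)$. First, the presented sessions are distinct except with probability $n^2/\Gamma^3$. Second, condition on everything except the names, and expose the names as they are used. Whenever the learner uses a name that has not appeared before, it denotes a uniform unexposed context. Except with probability $O(n\Gamma/\Gamma^3)$, none of these contexts belongs to a session that is ever presented. In that case no query involves an unrevealed context of the current test. Every omitted decoy of $s_v$ then has the same value as a searched decoy of smaller index.

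Third, every query of phase $v$ is $\cG_v$-measurable, and hence measurable for all later stages. Apply Lemma~\ref{lem:hidden} to each query at stage $v$ and at each later stage. There are at most $\Gamma b^{2D}\le\Gamma^2$ applications, so all of them succeed except with probability $O(1/\Gamma)$.

On these three events, every omitted policy is preceded in the order by a searched policy of at least the same value. The two oracles then give the same answers, which proves the claim.

\paragraph{Regret bound}
Given that the presented sessions are distinct, their addresses are independent. A phase then lasts $b^{2D}$ sessions on average. Since $m\ge4b^{3D}$, Markov's inequality shows that all $b^D-1$ tests take place with probability at least $3/4-o(1)$. Neither run makes more than $b^D\tau$ mistakes. The expected number of mistakes in the real run is thus at least
\[
\big(\tfrac38-o(1)\big)\,b^D\tau\ge\tfrac1{10}\,n^{1/3}\tau^{2/3},
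\]
because $b^D=(1-o(1))(n/(4\tau))^{1/3}$. \qed

\end{document}
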